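# Hierarchical Bandits with Local Clocks: The Exact Regret of TLP and UCT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchies of bandit algorithms in which each node of a tree learns only from the rounds that pass through it. With UCB at every node, this is the two-level policy (TLP) for clustered arms, and UCT on deeper trees. First, we determine the large deviations and the expected regret of UCT on every finite tree with chance nodes, Bernoulli rewards and no ties. With the usual exploration constants, the regret is either $O(\log T)$ or $T/(\log\cdots\log T)^{\theta+o(1)}$. An explicit recursion gives $\theta$ and the number of logarithms. In particular, the convergence rates stated by Kocsis and Szepesvári (2006) are false. We also prove the sharp worst-case rate at every depth, allowing ties and two-player games. Second, we find the best regret that any such hierarchy can achieve, whichever algorithms it uses. At depth $D$, a slowly varying rate $f(T)$ is achievable on all instances if and only if $f$ composed with itself $D$ times is $\Omega(\log T)$. For clustered arms, the optimal rate is thus a functional square root of the logarithm.

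## 1. Introduction

### 1.1 Motivation

The simplest way to handle clustered arms is to stack two bandit algorithms. One chooses a cluster, and the other chooses an arm inside it. This is the TLP of Pandey et al. (2007). Repeating the construction along a tree gives UCT (Kocsis and Szepesvári, 2006), the standard form of Monte Carlo tree search.

Zhao, Zhang and Li (2022) point out that TLP has no guarantee, because the rewards of a cluster drift as its algorithm learns. Their algorithm HUUCB adds a bonus to compensate. They ask whether this bonus helps, and they leave logarithmic regret as future work.

Two basic questions lie behind theirs. What is the regret of stacked UCB? How small can the regret of any stack be? We answer both. The decisive feature is the clock. A cluster that looks bad is visited only about $\log T$ times, so its algorithm explores as if the horizon were $\log T$.

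### 1.2 Related work

#### 1.2.1 Hierarchical bandit

Jedor et al. (2019) and Carlsson et al. (2021) study clustered arms under dominance conditions. Under *strong dominance*, every arm of the optimal cluster beats every other arm. We show that this is exactly the condition under which TLP has logarithmic regret.

The closest earlier work is that of Arora et al. (2021). They give an instance on which a UCB-type master over two UCB learners has linear regret up to logarithmic factors. The failure mechanism at depth two is therefore theirs. We obtain matching upper and lower exponents, instance by instance and at every depth, and the optimal rate over all local algorithms.

#### 1.2.2 Tree search and regret tails

Kocsis and Szepesvári (2006) state that the value estimate of UCT has bias $O(\log T/T)$, and that its failure probability decays polynomially. Shah et al. (2022) observed that the proof is incomplete. They changed the algorithm to use polynomial bonuses and proved bias $O(T^{-1/2})$. Coquelin and Munos (2007) and Orseau and Munos (2024) construct deterministic trees on which UCT has an extremely long initial phase. Those results concern the dependence on the depth, whereas ours concern the rate in $T$ on a fixed tree.

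For a single bandit, polynomial regret tails were found by Audibert et al. (2009) and studied further by Salomon and Audibert (2011). Fan and Glynn (2021) computed tail exponents. The depth-one case of our recursion is a formula of their type.

### 1.3 Main Contributions

1. We give the exact large-deviation law of UCT (Theorem 1) and its expected regret (Theorem 2). For TLP, the regret is logarithmic under strong dominance, and $T/(\log T)^{\theta+o(1)}$ otherwise (Corollary 3).
2. We prove that UCT converges on every finite game tree, and we find its sharp worst-case rate (Theorem 4).
3. We characterize the rates achievable by local algorithms (Theorem 5). The optimal rate is attained by replacing the logarithm in UCT with one of its functional roots. The resulting bias is $T^{-1+o(1)}$.

## 2. Hierarchical bandits with local clocks: Problem Setup

The arms are the leaves of a finite rooted tree. Arm $j$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_j$. Each round moves from the root to a leaf and collects one reward. At a *max node*, the learner chooses among at least two children. At a *chance node*, child $u$ is drawn with probability $p_u>0$. In Theorem 4 we also allow *min nodes*, where the opposing player chooses. Clustered arms correspond to two levels of max nodes.

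Let $D\ge1$ be the largest number of moves that one player makes along a path. The value $V_v$ of a leaf is its mean. At other nodes it is the maximum, minimum or expectation of the children's values. Let $\bar X_v(n)$ be the average reward of the first $n$ rounds that pass through $v$. We drop the subscript at the root, and write $u^+$ for the parent of $u$.

The regret $R(T)$ is the sum of $|V_{u^+}-V_u|$ over all moves $u^+\to u$ made at max or min nodes in the first $T$ rounds. With only max nodes, this is the usual regret. Telescoping along each path gives
$$|E\bar X(T)-V|\le E[R(T)]/T,$$
with equality when there are no min nodes.

The *clock* of a node is its number of visits so far. An algorithm is *local* if its choice at a node $w$ depends only on private randomness and on what happened at or below $w$ during earlier visits to $w$. In particular, $w$ sees neither the horizon nor the number of rounds spent elsewhere.

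**Algorithm 1** UCT with exploration function $f$, at a max node $w$ with clock $n$

1. If some child is unvisited, choose it.
2. Otherwise, let $m_u$ be the clock of child $u$, and choose the child with the largest index
$$\bar X_u(m_u)+\sqrt{c_w f(n)/m_u}.$$

Ties are broken in a fixed order. A min node subtracts the bonus and minimizes. UCT is the case $f=\log$, with arbitrary constants $c_w>0$. By TLP we mean UCT with two levels.

## 3. The Exact Regret of UCT

In this section there are no min nodes. A *policy* $\pi$ at $v$ is a subtree rooted at $v$ that contains one child of each of its max nodes and all children of each of its chance nodes. Let $V_w^\pi$ be its expected reward from $w\in\pi$, and let $\underline V_v=\min_\pi V^\pi_v$. Let $\mathrm{Off}(\pi)$ be the set of nodes $u\notin\pi$ with $u^+\in\pi$.

**Assumption 1** *Rewards are Bernoulli with means in $(0,1)$. At every max node, policies that choose different children have different values.*

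Without chance nodes, the second condition says that the means are distinct.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $0<y<p<1$, define
$$\kappa(p,y)=\inf_{0\le z<y}\frac{\mathrm{kl}(z,p)}{(y-z)^2}.$$
Pinsker's inequality gives $\kappa(p,y)\ge2(p/y)^2>2$. The function $\kappa$ is nonincreasing in $y$. It is also continuous in $y$, since $\kappa^{-1/2}=\sup_{0\le z<p}(y-z)/\sqrt{\mathrm{kl}(z,p)}$ is finite and convex in $y$.

The *cost* of a policy is defined recursively by
$$C_\pi(n)=\sum_{u\in\mathrm{Off}(\pi)}S_u(V^\pi_{u^+},n),\qquad
S_u(y,n)=\begin{cases}c_{u^+}\,\kappa(\underline V_u,y)\log n,& y<\underline V_u,\\[2pt] \Gamma_u(y,\log n),& y>\underline V_u,\end{cases}\tag{1}$$
where
$$\Gamma_u(y,n)=\min\{C_\sigma(n):\ \sigma\text{ is a policy at }u\text{ with }V_u^\sigma<y\}.$$

The meaning is as follows. For UCT to get stuck on $\pi$, each neglected child must look worse than the chosen one during its roughly $\log n$ visits. If all its policies are too good, its rewards must be unlucky throughout. Otherwise it only has to get stuck itself, on a clock that stops near $\log n$.

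Let $L_k$ be the $k$-fold iterated logarithm. Induction on the height shows that, for large $n$, each $C_\pi(n)$ is a nonnegative linear combination of $L_1(n),\dots,L_D(n)$. The same induction shows that $C_\pi=0$ exactly when $\pi$ is optimal.

**Theorem 1** *Under Assumption 1, UCT satisfies the following.*

*(a) For every $x\in(\underline V,V)$ that is not the value of a policy,*
$$P(\bar X(T)\le x)=\exp\Big(-(1+o(1))\min_{\pi:\,V^\pi<x}C_\pi(T)\Big).$$

*(b) For every suboptimal policy $\pi$, with probability at least $\exp(-(1+o(1))C_\pi(T))$, all but at most $\sqrt T$ of the first $T$ rounds follow $\pi$.*

**Theorem 2** *Under Assumption 1, define $k$ and $\theta$ by $\min_{\pi\text{ suboptimal}}C_\pi(T)\sim\theta L_k(T)$. Then UCT has*
$$E[R(T)]=\begin{cases}O(\log T),& k=1,\ \theta>1,\\ T^{1-\theta+o(1)},& k=1,\ \theta\le1,\\ T/L_{k-1}(T)^{\theta+o(1)},& k\ge2.\end{cases}$$
*The middle case does not occur if every $c_w\ge1/2$.*

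**Corollary 3** *Run TLP with constants $c_w\ge1/2$ on Bernoulli arms with distinct means in $(0,1)$. Let $I$ be the optimal cluster, $c_I$ its constant, and $\nu$ the best mean outside $I$. If every arm of $I$ has mean above $\nu$, then $E[R(T)]=O(\log T)$. Otherwise, let $y$ be the largest mean in $I$ below $\nu$. Then*
$$E[R(T)]=\frac{T}{(\log T)^{\theta+o(1)}},\qquad \theta=c_I\sum_{j\in I:\ \mu_j>y}\kappa(\mu_j,y).$$

**Outline of the proof for Theorem 1:**

(1) Each node has a reward stream on its own clock, and disjoint subtrees have independent streams.

(2) For the lower bound, we make every child in $\mathrm{Off}(\pi)$ look bad at one prescribed time. This forces UCT to follow $\pi$.

(3) For the upper bound, we pass to a scaling limit of the run. A low average implies that UCT was stuck on a single bad policy at the start of that limit.

The detailed proofs are in Appendix B.

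**Remark:** The exponent in Corollary 3 does not involve the constant at the root. The extra bonus of HUUCB only enlarges that constant, so it does not improve the rate when the clusters run UCB on their own clocks. HUUCB itself is not local, because its inner algorithm is given $T$.

The effect can be far too rare to appear in simulations. For $I=\{0.6,0.4\}$, $\nu=0.5$ and $c_I=2$, the exponent is about $11.2$.

**Remark:** Example 2 in Appendix A has $D+1$ arms and $k=D$. For $D\ge2$, the bias there is $L_{D-1}(T)^{-\theta+o(1)}$. By Theorem 1(b), the most visited root action is wrong with at least this probability. So both rates stated by Kocsis and Szepesvári (2006) fail, for every choice of exploration constants.

## 4. The Optimal Local Algorithm

Call $f:[1,\infty)\to[0,\infty)$ *slowly varying* if it is nondecreasing and unbounded, and $f(2x)/f(x)\to1$. Then $f(x)=x^{o(1)}$, and $f(x')\sim f(x)$ whenever $x'=\Theta(x)$. Write $f^{\circ D}$ for its $D$-fold composition.

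**Theorem 4** *Consider any finite tree with max, min and chance nodes, with any reward distributions on $[0,1]$ and with ties allowed. Run Algorithm 1 with a slowly varying $f$ and $c_w=c$. Then $\bar X(T)\to V$ almost surely. For every $0<\beta<2c$ and some constant $t_0$,*
$$E[R(T)]=O\Big(f(T)+\sum_{t=t_0}^{T}e^{-\beta f^{\circ D}(t)}\Big).\tag{2}$$

For UCT and $D\ge2$, this gives $E[R(T)]\le T/L_{D-1}(T)^{2c-o(1)}$. Example 2 shows that neither the number of logarithms nor the exponent $2c$ can be improved.

**Theorem 5** *Fix a tree of max nodes with depth $D$, and let $f$ be slowly varying. Some local algorithm has $E[R(T)]=O(f(T))$ on every Bernoulli instance if and only if*
$$\liminf_{T\to\infty}\frac{f^{\circ D}(T)}{\log T}>0.\tag{3}$$
*When (3) holds, Algorithm 1 with a large enough $c$ is such an algorithm. If a local algorithm has regret $o(f(T))$ on every instance, then the ratio in (3) tends to infinity.*

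**Outline of the proof for Theorem 5:** Sufficiency follows from (2). For necessity, a local node cannot tell whether it lies on the optimal path. It must therefore always limit its bad children to $O(f(n))$ visits. An arm reached by $D$ bad moves is then pulled $O(f^{\circ D}(T))$ times, while ruling it out takes order $\log T$ pulls.

**Remark:** Example 3 constructs a slowly varying $h_D$ with $h_D^{\circ D}=\log$. By Theorem 5, regret $O(h_D(T))$ is achievable and $o(h_D(T))$ is not. For $D\ge2$, this rate exceeds every power of $\log T$ and lies below $\exp((\log T)^\epsilon)$ for every $\epsilon>0$. For $D=2$, the lower bound holds even when every cluster is known to be unimodal.

## 5. Conclusion

We have determined the asymptotic regret of UCT and the best regret available to any hierarchy with local clocks. Each level of the hierarchy composes its exploration function with that of the next. This produces iterated logarithms for UCT and functional roots of the logarithm for the optimal algorithm.

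All statements are for a fixed instance as $T\to\infty$, and the constants depend on the instance. For trees with min nodes or ties, we have the sharp worst-case rate but not the exponent of each instance.

## Appendix A. Examples

**Example 1: Clustered arms (proof of Corollary 3).** A policy is a single arm. A suboptimal arm of $I$ neglects the optimal arm, so its cost has order $\log T$. Under strong dominance, an arm outside $I$ neglects a cluster whose arms are all better, so its cost also has order $\log T$. Then $k=1$ and $\theta>1$.

Otherwise, the arm with mean $\nu$ pays only for neglecting $I$. Its cost is
$$\Gamma_I(\nu,\log T)=\min_{i\in I:\,\mu_i<\nu}\ c_I\sum_{j\in I:\,\mu_j>\mu_i}\kappa(\mu_j,\mu_i)\,\log\log T.$$
By monotonicity of $\kappa$, the minimum is attained at $\mu_i=y$. Every other arm outside $I$ pays at least this much for neglecting $I$. So $k=2$, and Theorem 2 applies.

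**Example 2: A chain.** Take $1>p>y_1>\dots>y_D>0$ and $c_w=c$. For $i\le D$, the max node $v_i$ has two children, an arm of mean $y_i$ and the node $v_{i+1}$. The last node $v_{D+1}$ is an arm of mean $p$.

Let $\pi_i$ be the policy at $v_i$ that takes the arm $y_i$. Then $C_{\pi_D}(n)=c\,\kappa(p,y_D)\log n$. For $i<D$, we have $C_{\pi_i}(n)=O(\log\log n)$. Any other suboptimal policy at $v_i$ neglects the better arm $y_i$ and costs order $\log n$. So $\pi_i$ is the cheapest, and $C_{\pi_i}(n)=C_{\pi_{i+1}}(\log n)$. Hence
$$k=D,\qquad \theta=c\,\kappa(p,y_D).$$
With $p=1/2$ and $y_D\uparrow1/2$, we get $\theta\to2c$, because $\mathrm{kl}(z,\frac12)/(\frac12-z)^2\to2$ as $z\to\frac12$.

Replacing an arm by a subtree of identical arms does not change the law of its stream. The example can therefore be placed on a complete tree.

**Example 3: Roots of the logarithm.** We use the classical construction by an Abel function (see Szekeres, 1962). Let $A(x)=x$ on $[0,1]$ and $A(x)=1+A(\log x)$ for $x\ge1$. Then $A$ is increasing, unbounded and $C^1$. For $x\ge1$, the function $xA'(x)=A'(\log x)$ is nonincreasing and tends to $0$. Put
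$$h(x)=h_D(x)=A^{-1}(A(x)-1/D).$$
For large $x$, we have $h^{\circ D}(x)=\log x$ and $\log h(x)=h(\log x)$.

For each $K>1$, $A(x)-A(x/K)\to0$, so $h(x)=o(x)$. Also $h'(x)=A'(x)/A'(h(x))\le h(x)/x\to0$. Therefore
$$\log h(2x)-\log h(x)=h(\log x+\log2)-h(\log x)\to0,$$
and $h$ is slowly varying.

If $D\ge2$, then $\log x\le h(h(x))=o(h(x))$. Thus $\log\log x=o(\log h(x))$, so $h$ exceeds every power of the logarithm. Finally, $\log\log h(x)=h(\log\log x)=o(\log\log x)$, which gives $h(x)\le\exp((\log x)^\epsilon)$ for large $x$.

## Appendix B. Proof

### B.1 Streams and floors

Give each leaf an infinite i.i.d. stack of rewards, and each chance node an infinite i.i.d. stack of moves. Under Algorithm 1, the rewards of the successive visits to $v$ form a stream determined by the stacks at or below $v$. The stream is defined for all clock values, whether or not they are reached. Disjoint subtrees have independent streams. Without min nodes, the conditional mean of the next reward of $v$ is a policy value, so it lies in $[\underline V_v,V_v]$.

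A stack is *$\delta$-typical from $l$* if, for every $l'\ge l$, the empirical mean of its first $l'$ entries is within $\delta$ of the true mean. For a chance node, we require this of the frequency of each move. For fixed $\delta$, it fails with probability $e^{-\Omega(l)}$.

Define the *floor* of a node by
$$\Phi_u(a)=\inf_{m\ge1}\big(\bar X_u(m)+\sqrt{a/m}\big)\in[0,1].$$
It is nondecreasing in $a$. When the max node $u^+$ has clock $n$, the index of $u$ is at least $\Phi_u(c_{u^+}f(n))$. Since the bonus exceeds $1$ for $m<a$, we have, for $y\le1$,
$$\bar X_u(m)\ge y\ \text{ for all }m\ge a\quad\Longrightarrow\quad\Phi_u(a)\ge y.\tag{4}$$

**Lemma 6** *Let $w$ be a max node with $K$ children, and let $\epsilon>0$. For all $n$ above a deterministic threshold, the following holds. If some child $u$ has $\Phi_u(c_wf(\epsilon n/(2K)))\ge y$, then $\bar X_w(m)\ge y-3\epsilon$ for all $m\ge n$.*

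**Proof** Consider the first $m$ visits to $w$, and a child $u'$ chosen $N\ge\epsilon m/K$ times. When it was last chosen, the clock of $w$ was at least $N-1\ge\epsilon n/(2K)$. Its index was then at least that of $u$, hence at least $y$. So
$$\bar X_{u'}(N)\ge y-\sqrt{c_wf(m)/(N-1)}-1/N\ge y-2\epsilon,$$
using $f(m)=o(m)$. The remaining children account for at most $\epsilon m$ visits. ■

In B.2 to B.4, $f=\log$ and there are no min nodes. Every cost is $O(\log n)$, and replacing $n$ by $\Theta(n)$ multiplies it by $1+o(1)$. In particular, probabilities of order $e^{-\Omega(n)}$ are negligible next to $e^{-O(C_\pi(n))}$.

### B.2 Proof of Theorem 1: lower bound

For a policy $\pi$ at $v$, let $\mathcal L_\pi(n)$ be the event that at most $\sqrt n$ of the first $n$ visits to $v$ leave $\pi$. For every $\epsilon>0$,
$$P\big(\mathcal L_\pi(n),\ |\bar X_v(n)-V_v^\pi|>\epsilon\big)=e^{-\Omega(n)}.\tag{5}$$
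To see this, replace the reward of each visit that leaves $\pi$ at a node $w$ by $V_w^\pi$. The modified rewards lie in $[0,1]$ and have conditional mean $V_v^\pi$, so Azuma's inequality applies.

**Lemma 7** *Consider Bernoulli rewards with means in $(0,1)$, with ties allowed. Let $\epsilon>0$. For each $u\in\mathrm{Off}(\pi)$, write $y_u=V^\pi_{u^+}$, fix $0\le z_u<y_u-\epsilon$, and let*
$$m_u=\Big\lfloor \frac{c_{u^+}\log n}{(y_u-\epsilon-z_u)^2}\Big\rfloor+1.$$
*Then, for large $n$,*
$$P(\mathcal L_\pi(n))\ge\frac12\prod_{u\in\mathrm{Off}(\pi)}P(\bar X_u(m_u)\le z_u).$$

**Proof** Let $F$ be the event that the stacks of all nodes in $\pi$ are $\delta$-typical from $l$. Choose $\delta$ small, and then $l$ so large that $P(F)\ge1/2$.

On $F$, every $w\in\pi$ satisfies $\bar X_w(s)\ge V_w^\pi-O(\delta)$ for all $s$ above a deterministic threshold, whatever the other stacks contain. We prove this upward along $\pi$. It holds at leaves by the definition of $F$. At a chance node, the average is a mixture of the children's averages with weights $p_u\pm\delta$. At a max node, apply (4) to the child in $\pi$, and then Lemma 6.

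By (4), if $\delta$ is small enough, there is therefore a constant $s_0$ with the following property on $F$. Whenever a max node $w\in\pi$ has clock at least $s_0$, its child in $\pi$ has index at least $V_w^\pi-\epsilon$.

Suppose also that $\bar X_u(m_u)\le z_u$ for every $u\in\mathrm{Off}(\pi)$. Once $u$ has had $m_u\ge s_0$ visits, its index is below $y_u-\epsilon$ as long as the clock of $u^+$ is at most $n$. So it is not chosen again in that period. At most $\sum_um_u\le\sqrt n$ visits leave $\pi$. The events used depend on disjoint sets of stacks, so they are independent. ■

Taking every $z_u=0$ gives $P(\bar X_u(m_u)=0)\ge(1-V_u)^{m_u}$. Hence, even with ties,
$$P(\mathcal L_\pi(n))\ge n^{-O(1)}.\tag{6}$$

**Lemma 8** *Let $p=\underline V_u$. For $0\le z<p$, we have $P(\bar X_u(m)\le z)\le e^{-m\,\mathrm{kl}(z,p)}$. For $0<z<p$, this probability is at least $e^{-m(\mathrm{kl}(z,p)+o(1))}$.*

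**Proof** The rewards are binary with conditional means at least $p$, so Chernoff's argument gives the upper bound.

For the lower bound, let $\sigma$ be a policy at $u$ with value $p$, and let $z'=z-\epsilon>0$. Take the law of the pair (leaf, reward) under $\sigma$. Multiply it by $z'/p$ when the reward is $1$, and by $(1-z')/(1-p)$ when it is $0$. The result is a probability law with the same support. It can be realized by changing the chance probabilities and leaf means inside $\sigma$. Call the new instance $P'$. In it, $\sigma$ has value $z'$.

By (5) and (6), the event $\mathcal L_\sigma(m)\cap\{|\bar X_u(m)-z'|\le\epsilon\}$ has $P'$-probability at least $m^{-O(1)}$. A visit that follows $\sigma$ contributes the above weight to $dP'/dP$, and any other visit contributes a bounded factor. On this event, therefore,
$$\log(dP'/dP)\le m\,\mathrm{kl}(z',p)+O(\epsilon m+\sqrt m).$$
The event implies $\bar X_u(m)\le z$. Let $m\to\infty$ and then $\epsilon\to0$. ■

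We now prove, by induction on the height of the root of $\pi$, that
$$P(\mathcal L_\pi(n))\ge\exp\big(-(1+o(1))C_\pi(n)-O(1)\big).\tag{7}$$
Fix $\eta>0$. We apply Lemma 7 with a small $\epsilon$ and bound each factor.

*Case $y_u<\underline V_u$.* Choose $z_u>0$ nearly attaining the infimum in $\kappa(\underline V_u,y_u)$. For small $\epsilon$, Lemma 8 shows that the factor is at least $\exp(-(1+\eta)S_u(y_u,n))$.

*Case $y_u>\underline V_u$.* Let $\sigma$ attain the minimum in $\Gamma_u(y_u,\cdot)$ for large arguments, and choose $z_u\in(V_u^\sigma,y_u-\epsilon)$. By (5), the factor is at least $P(\mathcal L_\sigma(m_u))-e^{-\Omega(m_u)}$. Since $m_u=\Theta(\log n)$, the induction hypothesis bounds this below by $\exp(-(1+\eta)S_u(y_u,n)-O(1))$.

Multiplying the factors and letting $\eta\to0$ proves (7). For suboptimal $\pi$, the cost tends to infinity and absorbs the $O(1)$ term. This proves (b). Together with (5), it also proves the lower bound in (a).

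### B.3 Proof of Theorem 1: upper bound

The main step is deterministic.

**Lemma 9** *Fix a node $v$ and $\epsilon\in(0,1)$. There is $\delta>0$ with the following property. If $m\ge1/\delta$ and all stacks are $\delta$-typical from $\delta m$, then some policy $\pi$ at $v$ satisfies $V_v^\pi\le\bar X_v(m)+\epsilon$ and*
$$\Phi_u\big((1-\epsilon)c_{u^+}\log m\big)\le V^\pi_{u^+}+\epsilon\qquad\text{for all }u\in\mathrm{Off}(\pi).$$

**Proof** Suppose not, and take counterexamples with $\delta\to0$, so that $m\to\infty$. For each node $w$ and each child $u$ of $w$, consider two functions of $s\ge0$:

- the total reward of the first $\lfloor sm\rfloor$ visits to $w$, divided by $m$;
- the number of those visits that move to $u$, divided by $m$.

Each is within $1/m$ of a 1-Lipschitz function. Along a subsequence they converge locally uniformly, to limits that we write as $s\,x_w(s)$ and $\nu_u(s)$. We may also assume that the floors in the statement converge to limits $\phi_u$. At an internal node,
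$$\sum_u\nu_u(s)=s,\qquad s\,x_w(s)=\sum_{u:\,\nu_u(s)>0}\nu_u(s)\,x_u(\nu_u(s)).\tag{8}$$

We claim that every node $w$ has a policy $\pi$ with
$$\inf_{s>0}x_w(s)=\lim_{s\downarrow0}x_w(s)=V_w^\pi,\qquad \phi_u\le V^\pi_{u^+}\ \text{ for all }u\in\mathrm{Off}(\pi).\tag{9}$$
For $w=v$, this gives $V_v^\pi\le x_v(1)$ and contradicts the choice of the counterexamples.

We prove (9) by induction on the height. At a leaf, $x_w$ is constant and equal to the mean. At a chance node, $x_w(s)=\sum_up_ux_u(p_us)$, and we join the children's policies.

Now let $w$ be a max node, and put $y_u=\lim_{s\downarrow0}x_u(s)$ for each child $u$. Call $u$ *active* if $\nu_u(s)>0$ for some $s$, and *initial* if $\nu_u(s)>0$ for all $s>0$. The functions $\nu_u$ are nondecreasing, so (8) shows that an initial child exists.

Let $u$ be active and $\tau>0$ small. Consider the visit at which $w$ chooses $u$ while $u$ has clock $\lceil\tau m\rceil$. The clock of $w$ then lies between $\tau m$ and $O(m)$. At this visit:

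- The index of $u$ is $x_u(\tau)+o(1)$.
- Every child $u'$ has index at least $\Phi_{u'}(c_w\log(\tau m))\ge\phi_{u'}-o(1)$.
- Every initial child $u'$ has clock $\Theta(m)$. By the induction hypothesis, its index is at least $y_{u'}-o(1)$.

Since $u$ has the largest index, letting $m\to\infty$ and then $\tau\to0$ gives
$$y_u\ge\phi_{u'}\ \text{ for all }u',\qquad y_u\ge y_{u'}\ \text{ for all initial }u'.$$

So all initial children have the same value $y$, and every active child has $y_u\ge y$. By (8), $x_w(s)\ge y$ for all $s$. For small $s$, only initial children contribute to (8), so $x_w(s)\to y$ as $s\downarrow0$. The policy that chooses an initial child and then follows that child's policy satisfies (9). ■

We now prove two statements together, by induction on the height of $v$.

**(U)** If $x>\underline V_v$ is not a policy value at $v$, then
$$P(\exists m\ge n:\ \bar X_v(m)\le x)\le\exp\big(-(1-o(1))\Gamma_v(x,n)\big).$$

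**(S)** Suppose $v^+$ is a max node, and $y\in(0,1)$ is not a policy value at $v$. For every $\eta>0$, all small enough $\epsilon>0$ and all large $n$,
$$P\big(\Phi_v((1-\epsilon)c_{v^+}\log n)\le y+\epsilon\big)\le\exp\big(-(1-\eta)S_v(y,n)\big).$$

*(S) at the proper descendants of $v$ implies (U) at $v$.* Fix $\eta$, take $\epsilon$ small, and take $\delta$ from Lemma 9. Except with probability $e^{-\Omega(n)}$, all stacks are $\delta$-typical from $\delta n$. In that case, if $\bar X_v(m)\le x$ for some $m\ge n$, Lemma 9 gives a policy $\pi$ with $V_v^\pi\le x+\epsilon$. For small $\epsilon$, this means $V_v^\pi<x$.

By monotonicity of the floors, the inequalities of Lemma 9 also hold with $n$ in place of $m$. For a fixed $\pi$ they concern disjoint subtrees, so they are independent. By Assumption 1, (S) applies to each of them. Their joint probability is at most $\exp(-(1-\eta)C_\pi(n))$. A union bound over the finitely many policies proves (U), which is trivial when $\Gamma_v=0$.

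*(U) at $v$ implies (S) at $v$.* Put $a=(1-\epsilon)c_{v^+}\log n$ and $y'=y+2\epsilon$. Take $\epsilon$ so small that $y'<1$ and $[y,y']$ contains no policy value.

If $y>\underline V_v$, then by (4) the event in (S) implies $\bar X_v(m)\le y'$ for some $m\ge a$. Now apply (U), noting that $\Gamma_v(y',a)=(1+o(1))S_v(y,n)$.

If $y<p=\underline V_v$, the event implies $\bar X_v(m)\le z_m:=y'-\sqrt{a/m}$ for some $m$ with $z_m\ge0$. Since $m(y'-z_m)^2=a$, we have
$$m\,\mathrm{kl}(z_m,p)\ge\max\{a\,\kappa(p,y'),\ m\,\mathrm{kl}(y',p)\}.$$
By Lemma 8 and a union bound over $m$, the probability is $O(a)\,e^{-a\kappa(p,y')}$. Continuity of $\kappa$ gives (S).

Statement (U) at the root is the upper bound in Theorem 1(a). ■

### B.4 Proof of Theorem 2

Let $C_v^*$ be the smallest cost of a suboptimal policy at $v$, or $+\infty$ if there is none. Write $C^*$ for its value at the root.

*Lower bound.* The process $T(V-\bar X(T))-R(T)$ is a martingale with bounded increments. For small $\epsilon$, Azuma's inequality and Theorem 1(a) give
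$$E[R(T)]\ge\epsilon T\big(P(\bar X(T)\le V-2\epsilon)-e^{-\Omega(T)}\big)=Te^{-(1+o(1))C^*(T)}.\tag{10}$$

*Upper bound.* Let $\pi^*$ be the optimal policy. We first show that $C^*(n)\le C_w^*(n)$ for every $w\in\pi^*$ and all large $n$. It suffices to show that each suboptimal policy $\pi$ at $w$ gives a suboptimal policy at $w^+$ of no larger cost.

If $w^+$ is a chance node, extend $\pi$ optimally in the other branches. If $w^+$ is a max node and $V_w^\pi$ exceeds the values of all siblings of $w$, extend $\pi$ by the move to $w$. In both cases the cost is unchanged. Otherwise, choose the best sibling of $w$ and play optimally below it. This policy pays only for neglecting $w$, which costs at most $C_\pi(\log n)\le C_\pi(n)$.

Every round with positive regret enters some $u\in\mathrm{Off}(\pi^*)$, and its regret is at most $D$. Fix such a node $u$, and let $w=u^+$. Let $\pi$ be the policy at $w$ that chooses $u$ and then plays optimally. Suppose that, within $T$ rounds, $u$ is chosen while its clock is $m\ge c_w\log T/\epsilon^2$. Then one of the following holds:

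- $\bar X_u(m)>V_u+\epsilon$. This has probability at most $e^{-2\epsilon^2m}$.
- Every sibling $u'$ of $u$ has $\Phi_{u'}(c_w\log m)\le V_u+2\epsilon$. Given $\eta>0$, for small $\epsilon$ and large $m$, independence and (S) bound this probability by $e^{-(1-\eta)C_\pi(m)}\le e^{-(1-\eta)C^*(m)}$.

Summing over $m$ and $u$ gives, for every $\eta\in(0,1)$ and some constant $m_0$,
$$E[R(T)]=O\Big(\log T+\sum_{m=m_0}^Te^{-(1-\eta)C^*(m)}\Big).\tag{11}$$
Substituting $C^*\sim\theta L_k$ in (10) and (11) gives the three cases. If $k=1$, then $\theta$ is a nonempty sum of terms $c_w\kappa>2c_w$. This proves the last assertion. ■

### B.5 Proof of Theorem 4

Let $d(v)$ be the largest number of max nodes on a downward path from $v$, including $v$. Define
$$q_v(\epsilon,n)=P(\exists m\ge n:\ \bar X_v(m)<V_v-\epsilon).$$
We prove by induction on the height that, for every $\epsilon>0$,
$$q_v(\epsilon,n)\le\begin{cases}e^{-\Omega(n)},&d(v)=0,\\ \exp\big(-(2c-o(1))f^{\circ d(v)}(n)\big),&d(v)\ge1,\end{cases}\tag{12}$$
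and
$$P\big(\Phi_v(cf(n))<V_v-\epsilon\big)\le\exp\big(-(2c-o(1))f^{\circ(d(v)+1)}(n)\big).\tag{13}$$
We use that $f^{\circ i}\ge f^{\circ(i+1)}$ eventually, and that constant factors inside $f$ do not affect these bounds.

If $d(v)=0$, the rewards of $v$ have conditional means at least $V_v$. Azuma's inequality gives (12). It also gives (13), since
$$P(\Phi_v(a)<V_v-\epsilon)\le\sum_{m\ge1}e^{-2m(\epsilon+\sqrt{a/m})^2}=O(e^{-2a}).$$

If $d(v)\ge1$, then (4) bounds the left side of (13) by $q_v(\epsilon,cf(n))$. So it suffices to prove (12). Let $v$ have $K$ children.

- *Max node.* Apply Lemma 6 to an optimal child, and use (13) for that child.
- *Min node.* If $\bar X_v(m)<V_v-2\epsilon$, then some child $u$ with at least $\epsilon m/K$ visits has average below $V_v-\epsilon\le V_u-\epsilon$. Hence $q_v(2\epsilon,n)\le\sum_uq_u(\epsilon,\epsilon n/K)$.
- *Chance node.* Except with probability $e^{-\Omega(n)}$, from clock $n$ on, the frequency of each child $u$ stays within $\min\{\epsilon/K,p_u/2\}$ of $p_u$. Hence $q_v(2\epsilon,n)\le e^{-\Omega(n)}+\sum_uq_u(\epsilon,p_un/2)$.

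This completes the induction. Replacing each reward $X$ by $1-X$ exchanges max and min nodes, and gives the corresponding bounds for upward deviations. Both bounds tend to zero and cover all $m\ge n$, so $\bar X(T)\to V$ almost surely.

Now let $w$ be a max node with an optimal child $u^*$ and a suboptimal child $u$. Put $\epsilon=(V_w-V_u)/4$. If $u$ is chosen while $w$ has clock $s\le T$ and $u$ has clock $m$, then
$$m\le cf(T)/\epsilon^2,\qquad\text{or}\qquad\bar X_u(m)>V_u+\epsilon,\qquad\text{or}\qquad\Phi_{u^*}(cf(s))<V_w-\epsilon.$$
Each value of $m$, and each value of $s$, occurs at most once. For large $m$ and $s$, the last two events have probabilities at most $e^{-\beta f^{\circ D}(m)}$ and $e^{-\beta f^{\circ D}(s)}$. Min nodes are symmetric. Summing over all nodes gives (2). ■

### B.6 Proof of Theorem 5

Suppose (3) holds. Choose $c$ so that $cf^{\circ D}(t)\ge2\log t$ for large $t$. With $\beta=c$, the sum in (2) is bounded, so the regret is $O(f(T))$.

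Conversely, suppose a local algorithm has regret $O(f(T))$ on every instance. Let $v_0,\dots,v_D=j$ be a longest path from the root. Choose means in $(0,1)$ with $V_{v_0}>V_{v_1}>\dots>V_{v_D}$. This is possible because each max node has at least two children. Let $M_i(n)$ count the moves to $v_{i+1}$ among the first $n$ visits to $v_i$.

Fix $i<D$, and lower all means outside the subtree of $v_i$ to values below $V_{v_i}$. By locality, the law of $M_i(n)$ does not change. In the modified instance, each round that avoids $v_i$ or enters $v_{i+1}$ has regret at least some $\Delta>0$. Therefore
$$M_i(n)>Kf(n)\quad\Longrightarrow\quad R(2n)\ge\Delta\min\{n,Kf(n)\}.$$
By Markov's inequality, for a large enough constant $K$ and all large $n$,
$$P(M_i(n)>Kf(n))\le\frac1{2D}.\tag{14}$$

Return to the original instance. Put $n_0=T$ and $n_{i+1}=\lceil Kf(n_i)\rceil$, so that $n_D\sim Kf^{\circ D}(T)$. Each $M_i$ is nondecreasing. By (14) and a union bound, with probability at least $1/2$, arm $j$ is pulled at most $n_D$ times in $T$ rounds.

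We finish with the change of measure of Lai and Robbins (1985). Raise $\mu_j$ to a value $\mu_j'<1$ above all other means. Each pull of $j$ multiplies the likelihood of the history by at least $\rho=(1-\mu_j')/(1-\mu_j)$. So the same event has probability at least $\rho^{n_D}/2$ in the new instance, where it causes regret $\Omega(T)$. Hence $\rho^{n_D}T=O(f(T))=T^{o(1)}$, which gives
$$\liminf_{T\to\infty}\frac{f^{\circ D}(T)}{\log T}\ge\frac1{K\log(1/\rho)}.$$
If the regret is $o(f(T))$ on every instance, then (14) holds for every $K>0$, and the ratio tends to infinity.

For $D=2$, start with unimodal clusters, take $j$ next to the peak of its cluster, and lower the other clusters by scaling their means. Every instance used above then has unimodal clusters. ■
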